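# A converse theorem for LMI-based output-feedback design with recurrent neural network models

Claude

*Autonomous unpublished manuscript*

## Abstract

An output-feedback controller for a recurrent neural network (RNN) model can be designed from two linear matrix inequalities (LMIs), one for an observer and one for a static linear gain. This paper asks which plants have accurate models on which both are feasible. We consider smooth discrete-time plants, possibly unstable, that are incrementally detectable and incrementally stabilisable by a smooth state feedback with additive reference, both at an exponential rate. On each compact operating region, such a plant is reproduced for all time by a sigmoidal RNN with biases, at most $\nu$ neurons and a disturbance of size $O(\nu^{-1/2})$, on which both LMIs hold with the global sector condition. The model order may be large, but it is independent of $\nu$, as are the control gain and the Lyapunov matrices. Conversely, such models exist only if the trajectories in question have a Lipschitz realisation with the two incremental properties. As an application, one model and one linear gain serve all setpoint changes within a disc of distinguishable equilibria with stabilisable and detectable linearisations, provided that the noise and the initial estimation error are small.

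## 1 Introduction

Indirect data-based control first fits a model and then designs a controller for it. With RNN models, the second step is simplest when the model is incrementally input-to-state stable ($\delta$ISS), but this excludes unstable and multistable plants. The methods of [1, 2] therefore impose $\delta$ISS on the observer and on the closed loop, through two LMIs.

With a global sector bound on the activation, these LMIs may be infeasible. Ravasio, La Bella, Farina and Ballarino [1] narrow the sector. They prove that their two dissipation LMIs are feasible for some sector exactly when the linearisation of the network at the origin is detectable and stabilisable. The resulting region of attraction may be small, and they enlarge it with model predictive control (MPC). Gokhale et al. [3] characterise the feasibility of related LMIs in continuous time.

These results concern a given network, whereas a plant has many models. When the LMIs fail, the cause could be the plant, the choice of model, or the restriction to quadratic Lyapunov functions, diagonal multipliers and a linear gain.

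Existing approximation theory does not settle this. The universality theorems [4, 5] assume fading memory or stability. The observers of [6, 7] immerse autonomous plants in contracting filters, which addresses only the observer requirement. Zhang, Wang and Manchester [8] parameterise recurrent models that are contracting together with their inverses. To our knowledge, no earlier result makes both LMIs feasible on one model of a general nonlinear plant.

Our contributions are the following.

*(i)* Every smooth plant that is exponentially incrementally stabilisable and detectable (Assumption 2) has, on compact operating regions, arbitrarily accurate RNN models with biases that satisfy both global LMIs. One certificate serves all accuracies, and the linear gain reproduces the given nonlinear feedback.

*(ii)* These hypotheses are necessary, up to the choice of realisation and with Lipschitz continuity in place of smoothness.

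*(iii)* After a dynamic extension, the hypotheses hold near any disc of distinguishable equilibria with stabilisable and detectable linearisations. For a single input, the disc cannot be replaced by a closed curve.

Several ingredients are known. The scaling $f(tz)/t$ is a classical homotopy, used by Bartlett, Evans and Long [9] to factor static maps into near-identity maps. Series connections of stably invertible recurrent layers appear in [8]. Lemma 5 combines Barron's sampling argument [10] with a multiscale expansion into bumps [11]. Lemma 6 adapts the diagonal Lyapunov functions of positive systems [12], and contribution *(iii)* builds on gain scheduling [13]. The main new step is an exact finite-dimensional filter that rescales the plant's input–output signals and is certified together with its inverse (Lemma 9).

Section 2 introduces the plant and the design conditions. Section 3 states the converse theorem, and Section 4 studies the control system. Sections 5 and 6 give examples and conclusions. All proofs are in the Appendix.

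### Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|z\|_P^2=z^\top Pz$, and $Q_R$ for the cube with sides $[-R,R]$. The symbol $x^+$ stands for $x(k+1)$, and $\Delta$ denotes the difference between two trajectories. Smooth means $C^\infty$. A cutoff is a smooth compactly supported function with values in $[0,1]$. A matrix is Schur if its spectral radius is less than one.

## 2 Problem statement

### 2.1 The plant

Consider

$$\xi^+=f(\xi,u),\qquad y=h(\xi), \tag{1}$$

with $\xi\in\mathbb R^{n_0}$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Given a feedback $\kappa$, put

$$r=u-\kappa(\xi),\qquad g=(\kappa,h),\qquad \omega=(u,y)=g(\xi)+(r,0).$$

A trajectory is *admissible* for sets $\mathcal X_0,\mathcal R_0$ if $\xi(0)\in\mathcal X_0$ and $r(k)\in\mathcal R_0$ for all $k\ge0$.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is bounded, nonconstant and continuously differentiable, with $0\le\sigma'\le1$. □

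This includes every sigmoid allowed in [1].

**Assumption 2.** The maps $f,h,\kappa$ are smooth and vanish at the origin. There are a connected open set $\mathcal X\ni0$ and a convex open set $\mathcal R\ni0$ with the following property. For all compact $\mathcal X_0\subset\mathcal X$ and $\mathcal R_0\subset\mathcal R$, the admissible trajectories stay in one compact subset of $\mathcal X$, and there are $c\ge1$ and $\rho\in(0,1)$ such that any two of them satisfy

$$|\Delta\xi(k)|\le c\rho^k|\Delta\xi(0)|+c\max_{j<k}|\Delta r(j)|, \tag{2a}$$

$$|\Delta\xi(k)|\le c\rho^k|\Delta\xi(0)|+c\max_{j<k}|\Delta\omega(j)|. \tag{2b}$$

□

Inequality (2a) is exponential $\delta$ISS under $u=\kappa(\xi)+r$, and (2b) is exponential incremental detectability. Neither a quadratic Lyapunov function nor an observer is assumed.

### 2.2 The model and the design conditions

The model class is

$$x^+=A_xx+B_uu+b_x+B_\sigma\sigma(\tilde Ax+\tilde Bu+b_v)+w,\qquad y=Cx, \tag{3}$$

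where $x\in\mathbb R^n$, $\sigma$ acts componentwise and $w$ is a disturbance. This is the class of [1] with biases added. The biases amount to a known constant input and cancel in all increments. They are needed because a tanh network without biases is odd.

Given observer gains $L_x,\tilde L$, define the *predictor*

$$\Psi(x,\omega)=Mx+N\omega+b_x+B_\sigma\sigma(\tilde Mx+\tilde N\omega+b_v), \tag{4}$$

where $M=A_x-L_xC$, $N=[B_u\ \ L_x]$, $\tilde M=\tilde A-\tilde LC$ and $\tilde N=[\tilde B\ \ \tilde L]$. Then (3) reads $x^+=\Psi(x,(u,Cx))+w$. Conversely, any map (4) and any matrix $C$ determine a model and its observer gains.

With measurement noise $\eta$, the controller is

$$\hat x^+=\Psi(\hat x,(u,y+\eta)),\qquad u=K\hat x+\bar r. \tag{5}$$

This is the scheme of [1], with $L=L_x+B_\sigma\tilde L$ and $\bar r=\bar u-K\bar x$ in the notation used there. Write $Gx=(Kx,Cx)$.

**Definition 1.** Let $P_o,P_c\succ0$, $\lambda\in(0,1)$ and $\mu>0$. A predictor has the *certificate* $(n,G,P_o,P_c,\lambda,\mu)$ if, for each of

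$$(\mathsf M,\tilde{\mathsf M},P)=(M,\tilde M,P_o),\qquad (\mathsf M,\tilde{\mathsf M},P)=(M+NG,\ \tilde M+\tilde NG,\ P_c),$$

there is a diagonal $S\succ0$ such that, for all $z,d,w,\varsigma$,

$$\|\mathsf Mz+Nd+B_\sigma\varsigma+w\|_P^2+2\varsigma^\top S(\tilde{\mathsf M}z+\tilde Nd-\varsigma)\le\lambda^2\|z\|_P^2+\mu^2(|d|^2+|w|^2). \tag{6}$$

□

Condition (6) implies the dissipation LMIs of [1, Propositions 2 and 4] with the global sector $H=I$, $D_w=I$ and $\tilde D=0$. To see this, substitute $\Delta q=\tilde{\mathsf M}z+\tilde Nd-\varsigma$ and take a Schur complement. Use $d=(0,-\eta)$ for the observer, and $d=(0,C(x-\hat x)+\eta)$, $w=0$ for the controller. The observer LMI is printed in [1] with the opposite sign of $L\eta$; that version also follows, with a larger $\mu$, on replacing $w$ by $w+2L\eta$.

For $H=I$, the locality conditions of those propositions are void. Their invariance conditions follow by rescaling (6) and taking $\gamma_o=\gamma_c=1/(1-\lambda^2)$.

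When $\varsigma$ is the increment of $\sigma$, the second term in (6) is nonnegative. A certificate therefore gives

$$\|\Psi(x,d)+w-\Psi(x',d')\|_{P_o}\le\lambda\|x-x'\|_{P_o}+\mu(|d-d'|+|w|), \tag{7a}$$

$$\|\Psi(x,Gx+d)-\Psi(x',Gx'+d')\|_{P_c}\le\lambda\|x-x'\|_{P_c}+\mu|d-d'|. \tag{7b}$$

Our objective is to make $w$ arbitrarily small while keeping the certificate fixed. Without this uniformity, the certified gains could grow faster than the modelling error decreases.

## 3 Existence of certified models

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal X_0\subset\mathcal X$ and $\mathcal R_0\subset\mathcal R$ be compact. There exist a certificate, a constant $c_0$, a map $E:\mathcal X_0\to\mathbb R^n$, a smooth map $\Psi_\infty$ and, for each $\nu\ge1$, a predictor $\Psi_\nu$ with at most $\nu$ neurons, such that:

- every $\Psi_\nu$ has this certificate;
- along every admissible trajectory, the sequence defined by $x(0)=E(\xi(0))$ and $x^+=\Psi_\infty(x,\omega)$ satisfies, for all $k$ and $\nu$,

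$$Cx=y,\qquad Kx=\kappa(\xi),\qquad |x|\le c_0,\qquad |x^+-\Psi_\nu(x,\omega)|\le c_0\nu^{-1/2}. \tag{8}$$

□

Thus every admissible input–output trajectory is produced exactly by a model (3) with $|w|\le c_0\nu^{-1/2}$. Since the certificate is fixed, the invariant ellipsoids of [1] can be taken of radius $O(\nu^{-1/2}+\sup|\eta|)$.

The difficulty is that one filter must contract both when it is driven by measurements and when it is driven by its own prediction $Gx$. For linear plants, this is the state-space form of a doubly coprime factorisation [14]; see [15] for nonlinear kernel representations.

Our construction passes $\omega$ through many copies of one near-identity filter. Each copy converts the plant's response to $r$ into its rescaled response to $sr$, where $s$ is slightly less than one. The signal leaving the last copy comes from an almost linear plant, for which linear design suffices. Both LMIs hold because the cascade is lower triangular as an observer and upper triangular in closed loop.

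The next result shows that the incremental hypotheses cannot be dropped.

**Theorem 2.** Let Assumption 1 hold, and let $\mathfrak B$ be a nonempty set of input–output sequences. Suppose that predictors $\Psi_i$, $i\ge1$, share a certificate. Suppose also that the $i$-th model produces every element of $\mathfrak B$ with $|x|\le c_0$ and $|w|\le\varepsilon_i$, where $\varepsilon_i\to0$. Then:

- $\mathfrak B$ is produced by a globally Lipschitz system $x^+=f_\infty(x,u)$, $y=Cx$, all of whose trajectories satisfy (2a) and (2b) with $\kappa(x)=Kx$;
- the set of constant sequences in $\mathfrak B$ admits a continuous injection into $\mathbb R^m$. □

## 4 The control system

### 4.1 Guarantees for the plant

Apply (5), with $\Psi=\Psi_\nu$, to the plant (1). Let $\xi^\star$ be the trajectory from the same initial state under the ideal law $u=\kappa(\xi^\star)+\bar r$.

**Corollary 3.** In the setting of Theorem 1, there is a constant $c_1$, independent of $\nu$, with the following property. Suppose that $\xi(0)\in\mathcal X_0$, that $\mathcal R_0$ contains the ball of radius $\varrho>0$ about every $\bar r(k)$, and that

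$$\delta_0:=|\hat x(0)-E(\xi(0))|+\sup_k|\eta(k)|+\nu^{-1/2}\le\varrho/c_1 .$$

Then the closed-loop trajectory is admissible, $|\xi(k)-\xi^\star(k)|\le c_1\delta_0$ for all $k$, and

$$\limsup_{k\to\infty}|\xi(k)-\xi^\star(k)|\le c_1\Big(\limsup_{k\to\infty}|\eta(k)|+\nu^{-1/2}\Big). \tag{9}$$

□

As in [1, Theorem 6], the initial estimation error is restricted. Its permitted size does not shrink as $\nu$ grows.

### 4.2 Large setpoint changes

In the case study of [1], the static law admits smaller setpoint changes than MPC. With a suitable model, this restriction disappears under pointwise linear conditions.

**Assumption 3.** The maps $f,h$ are smooth and vanish at the origin. There is a smooth family of equilibria $(\bar\xi(\theta),\bar u(\theta))$, $\theta\in\mathbb R^m$, with injective differential and equal to the origin at $\theta=0$. The equilibria are distinguishable, meaning that $\theta\mapsto(\bar u(\theta),h(\bar\xi(\theta)))$ is injective. Each linearisation $(A_\theta,B_\theta,C_\theta)$ is stabilisable and detectable. □

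A family parameterised by an open disc is covered by reparameterisation.

**Theorem 4.** Let Assumptions 1 and 3 hold. Let $\mathcal S\subset\mathbb R^m$ be compact, and let $\mathcal O$ be an open neighbourhood of the family in the $(\xi,u)$-space. One can append states driven by $(\xi,u)$, and choose $\kappa$, compact sets $\mathcal X_0,\mathcal R_0$ and $\varrho>0$, such that:

- the extended plant satisfies Assumption 2, with $\mathcal X_0\subset\mathcal X$ and $\mathcal R_0\subset\mathcal R$;
- all admissible trajectories satisfy $(\xi,u)\in\mathcal O$;
- each equilibrium with $\theta\in\mathcal S$ extends to a constant admissible trajectory, and $\mathcal R_0$ contains the ball of radius $\varrho$ about its reference $r_\theta$.

In particular, start from one of these extended equilibria, let $\delta_0\le\varrho/c_1$, and apply (5) with $\bar r(k)=r_{\theta(k)}$ for any sequence $\theta(k)\in\mathcal S$. Then $(\xi,u)$ remains in $\mathcal O$. If $\theta(k)$ is eventually equal to $\theta$, then (9) holds with $\bar\xi(\theta)$ in place of $\xi^\star(k)$. □

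The set $\mathcal O$ can encode input and output constraints. The transitions may be slow, and the model is guaranteed to be accurate only along admissible trajectories.

## 5 Examples

**A plant with chaotic open-loop motions.** Let $\xi^+=\xi^2+u$ and $y=\xi$. Assumption 2 holds with $\kappa(\xi)=-\xi^2$ and $\mathcal X=\mathcal R=\mathbb R$. Take $\mathcal X_0=\mathcal R_0=[-2,2]$.

The admissible trajectories include the chaotic motions for $u=-2$. They also include the two equilibria $\xi=0,1$ for $u=0$, which an undisturbed open-loop $\delta$ISS model cannot both reproduce. Moreover, no linear gain on $\xi$ stabilises both $\xi=2$ and $\xi=-2$, since the closed-loop slopes are $K+4$ and $K-4$. Theorem 1 nevertheless gives arbitrarily accurate models of all these trajectories, with both global LMIs feasible.

**A closed curve of equilibria.** Let $\xi\in\mathbb R^2$, $\xi^\perp=(-\xi_2,\xi_1)$, and

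$$\xi^+=\xi+u\,\xi^\perp-\tfrac12(|\xi|^2-1)\xi,\qquad y=\xi .$$

Every unit vector is an equilibrium for $u=0$. The linearisation has $A=I-\xi\xi^\top$, $B=\xi^\perp$ and $C=I$, so it is stabilisable and detectable. After a translation, Theorem 4 covers every proper closed arc of the circle. A circle has no continuous injection into $\mathbb R$, so by Theorem 2 no family of models with a common certificate, bounded states and vanishing disturbances covers the whole circle.

## 6 Conclusions

For smooth plants that are exponentially incrementally stabilisable and detectable, the global LMIs of [1] are feasible on arbitrarily accurate models with biases, over any compact operating region. For these plants, infeasibility can always be removed by changing the model. Quadratic Lyapunov functions, diagonal multipliers and a linear gain are not in themselves an obstacle.

The result is an existence theorem. The construction uses the plant equations, gives no useful bound on the model order, and does not show that training finds these models. A regularity gap also remains: sufficiency assumes a smooth realisation, while necessity yields a Lipschitz one.

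## A Appendix: Proof of the main results

### A.1 Auxiliary lemmas

The *cost* of a scalar network $b_0+\sum_lc_l\sigma(a_l^\top z+b_l)$ is $\sum_l|c_l||a_l|$. A vector-valued network is a list of scalar ones, whose costs and neuron counts add.

A map *has cost at most $\Lambda$* on a compact set if it is approximated there, with uniform error $O(\nu^{-1/2})$, by networks with at most $\nu$ neurons and cost at most $\Lambda$. Cost bounds add over finite sums, since the neurons can be shared equally among the terms.

**Lemma 5.** A smooth function $\phi$ on $\mathbb R^{n_1}$ has cost at most $c\|\phi\|_{C^{n_1+3}(Q_{2R})}$ on $Q_R$, where $c$ depends only on $\sigma$, $n_1$ and $R$. □

**Proof.** The function $\sigma'$ is integrable with positive integral, so its Fourier transform has no zero on some interval $[-\tau,\tau]$. By Wiener's lemma [16], there is a real $\varphi\in L^1$ with $\hat\varphi\,\widehat{\sigma'}=1$ on that interval.

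Choose a smooth compactly supported $\beta$ with $\sum_{i\in\mathbb Z}\beta(t-2\pi i)=\cos t$. A dyadic decomposition gives $\beta'=\sum_{j\ge0}\beta_j$, where $\hat\beta_j$ is supported in $[-2^j\tau,2^j\tau]$ and $\sum_j2^j\|\beta_j\|_1<\infty$. With $m_j=\beta_j*2^j\varphi(2^j\cdot)$, we obtain

$$\beta'(t)=\sum_j\int m_j(b)\,2^j\sigma'(2^j(t-b))\,db,\qquad \sum_j2^j\|m_j\|_1<\infty. \tag{10}$$

Multiply $\phi$ by a fixed cutoff that equals one on $Q_R$ and is supported inside $Q_{2R}$. Expand the product in a Fourier series on $Q_{2R}$. The cosine of index $j\in\mathbb Z^{n_1}$ has amplitude $O(\|\phi\|_{C^{n_1+3}}(1+|j|)^{-n_1-3})$. On $Q_R$, it is a sum of $O(1+|j|)$ copies of $\beta$, composed with affine functions of slope $O(|j|)$. Integrating (10) and summing gives a signed measure $\mathfrak m$ such that, on $Q_R$,

$$\phi(z)-\phi(0)=\int[\sigma(a^\top z+b)-\sigma(b)]\,d\mathfrak m,\qquad \Lambda:=\int|a|\,d|\mathfrak m|\le c\|\phi\|_{C^{n_1+3}}.$$

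The case $\Lambda=0$ is trivial. Otherwise, draw $\nu$ independent samples $(a_l,b_l)$ from $|a|\,d|\mathfrak m|/\Lambda$. Put $c_l=\pm\Lambda/(\nu|a_l|)$, with the sign of $\mathfrak m$ at the sample. The network $\phi(0)+\sum_lc_l[\sigma(a_l^\top z+b_l)-\sigma(b_l)]$ has mean $\phi(z)$ and cost $\Lambda$.

Each summand is $\Lambda/\nu$ times a 1-Lipschitz function of $a_l^\top z/|a_l|$ that vanishes at zero. By the contraction principle [17, Theorem 4.12], such functions increase the expected absolute supremum of a Rademacher sum by at most a factor of two. With symmetrisation, the expected uniform error is therefore at most

$$\frac{4\Lambda}{\nu}\,\mathbb E\sup_{z\in Q_R}\Big|\sum_l\varepsilon_l\frac{a_l^\top z}{|a_l|}\Big|\le4\Lambda R\sqrt{n_1/\nu},$$

where the $\varepsilon_l$ are independent random signs. Some sample satisfies this bound. □

Next consider a map (4) with state matrices $\mathsf M,\tilde{\mathsf M}$. Split its state into blocks $z^1,z^2,\dots$, each with its own inner-product norm, so that each neuron feeds one block. Put $z^0=(d,w)$, with the Euclidean norm. The *gain matrix* is

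$$\Gamma_{ij}=\|\mathsf M_{ij}\|+\sum_{l\to i}\|c_l\|\,\|a_{lj}\|,\qquad i\ge1,\ j\ge0.$$

Here the sum runs over the neurons feeding block $i$, $c_l$ is the output vector of neuron $l$, and $a_{lj}$ is its input weight on block $j$. The matrix $\mathsf M_{i0}$ is block row $i$ of $[N\ \ I]$, and all norms are induced.

A family of such maps is *dominated* if, for fixed blocks and norms, its gain matrices are bounded entrywise by one matrix $\bar\Gamma$ whose square part $\bar\Gamma_\square=(\bar\Gamma_{ij})_{i,j\ge1}$ is Schur.

**Lemma 6.** A dominated family satisfies (6) with common $P$, $\lambda$ and $\mu$. □

**Proof.** Absorb into $b_x$ all neurons whose input weights or output vector vanish. Choose $\lambda<1$ above the spectral radius of $\bar\Gamma_\square$. Define

$$\alpha=(\lambda I-\bar\Gamma_\square)^{-1}(\bar\Gamma_{\cdot0}+\mathbf 1),\qquad \alpha_0=1,\qquad \beta^\top=\mathbf 1^\top(\lambda I-\bar\Gamma_\square)^{-1}.$$

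These vectors are positive. They satisfy $\sum_{j\ge0}\bar\Gamma_{ij}\alpha_j\le\lambda\alpha_i$ and, for $j\ge1$, $\sum_i\beta_i\bar\Gamma_{ij}\le\lambda\beta_j$. Set

$$\|z\|_P^2=\sum_{i\ge1}\frac{\beta_i}{\alpha_i}\|z^i\|^2,\qquad \tau_l=\sum_{j\ge0}\|a_{lj}\|\alpha_j,\qquad S_l=\frac{\lambda\beta_i\|c_l\|}{\tau_l}\quad(l\to i).$$

Let $z^+=\mathsf Mz+Nd+B_\sigma\varsigma+w$ and $v=\tilde{\mathsf M}z+\tilde Nd$. The Cauchy–Schwarz inequality gives

$$\|z^{i+}\|^2\le\lambda\alpha_i\Big(\sum_j\|\mathsf M_{ij}\|\frac{\|z^j\|^2}{\alpha_j}+\sum_{l\to i}\|c_l\|\frac{\varsigma_l^2}{\tau_l}\Big),\qquad v_l^2\le\tau_l\sum_j\|a_{lj}\|\frac{\|z^j\|^2}{\alpha_j}.$$

With $\mu^2=\lambda\sum_i\beta_i\bar\Gamma_{i0}$, it follows that

$$\|z^+\|_P^2+\sum_lS_l(v_l^2-\varsigma_l^2)\le\lambda\sum_{i,j}\beta_i\Gamma_{ij}\frac{\|z^j\|^2}{\alpha_j}\le\lambda^2\|z\|_P^2+\mu^2|z^0|^2.$$

Since $2\varsigma_l(v_l-\varsigma_l)\le v_l^2-\varsigma_l^2$, this implies (6). □

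**Lemma 7.** Let $\mathcal M$ be a smooth embedded submanifold of a Euclidean space, and let $\mathcal K\subset\mathcal M$ be compact. Let $\phi:\mathcal M\to\mathbb R^{n_1}$ be smooth and 1-Lipschitz for the ambient distance. Then $\phi|_{\mathcal K}$ has a smooth 6-Lipschitz extension to the whole space whose derivatives of every positive order are bounded. □

**Proof.** On a neighbourhood of $\mathcal K$, the tubular projection $\Pi$ onto $\mathcal M$ is smooth and $\|D\Pi\|\le2$. Let $\chi$ be a cutoff supported there and equal to one on $\mathcal K$.

By Kirszbraun's theorem, $\phi$ has a 1-Lipschitz extension. Mollifying it gives a smooth 1-Lipschitz map $\psi$, with bounded derivatives of every positive order, such that $|\phi-\psi|\le1/(1+\sup|D\chi|)$ on $\mathcal M$. The map $\psi+\chi\cdot((\phi-\psi)\circ\Pi)$ agrees with $\phi$ on $\mathcal K$, and its derivative has norm at most $1+1+2\cdot2$. □

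The next lemma turns a small derivative into a small cost.

**Lemma 8.** Let $\Theta(\zeta,\mathbf w)$ be smooth, with $\zeta$ and $\Theta$ in $\mathbb R^{n_1}$. Suppose that its $\zeta$-derivatives of every positive order are bounded, and that $\|\partial_\zeta\Theta\|\le1/2$ in some induced norm. Let $\Theta_l(\zeta,\mathbf w)$ be the $l$-fold composition, with parameters $\mathbf w=(\mathbf w_1,\dots,\mathbf w_l)$. For each $R$ there is an $l$ such that, for every compact $W$,

$$\Theta_l(\zeta,\mathbf w)=\Theta_l(0,\mathbf w)+\Xi(\zeta,\phi(\mathbf w))\quad\text{on }Q_R\times W,$$

for some smooth $\phi$ and some smooth $\Xi$ of cost at most $1/2$ on $Q_R\times\phi(W)$. □

**Proof.** Let $b_j(l)=\sup\|\partial_\zeta^j\Theta_l\|$. Then $b_1(l)\le2^{-l}$. For $j\ge2$, the chain rule gives

$$b_j(l+1)\le\tfrac12b_j(l)+p_j(b_1(l),\dots,b_{j-1}(l)),$$

where $p_j$ is a fixed polynomial without constant term. By induction, $b_j(l)\to0$ for every $j\ge1$. Hence $\Theta_l(\zeta,\mathbf w)-\Theta_l(0,\mathbf w)$ tends to zero in every $C^j(Q_{2R})$, uniformly in $\mathbf w$.

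Take one component of this difference, cut it off as in Lemma 5, and expand it as

$$\sum_{j\in\mathbb Z^{n_1}}\operatorname{Re}\big(t_j(\mathbf w)e_j(\zeta)\big),\qquad e_j(\zeta)=e^{\mathrm i\pi j^\top\zeta/(2R)}.$$

With $\alpha_j=\sup_{\mathbf w}|t_j(\mathbf w)|$, we have $\sum_j\alpha_j(1+|j|)^{n_1+5}\to0$ as $l\to\infty$.

The function $\operatorname{Re}(t\,e_j(\zeta))$ has $n_1+2$ real variables. By Lemma 5, its cost on $Q_R\times\{|t|\le1\}$ is $O((1+|j|)^{n_1+5})$. Regard each quotient $t_j/\alpha_j$ with $\alpha_j\ne0$ as a separate variable. We can then fix $l$ so that every finite partial sum, for every component, has cost at most $1/(4n_1)$.

For this $l$, the tail of the series tends to zero locally uniformly in $(\zeta,\mathbf w)$, with all derivatives. By Lemma 5, a sufficiently remote tail has cost at most $1/(4n_1)$ on $Q_R\times W$. Let $\phi(\mathbf w)$ list $\mathbf w$ and the finitely many retained quotients. Let each component of $\Xi$ be its partial sum plus its tail. □

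### A.2 The rescaling stage

A *stage* consists of a smooth map $\Phi(x,\omega)$, a matrix $G$ and a compact set $\mathcal K$ with the following property. There are maps $\Phi_\nu$ of the form (4), with at most $\nu$ neurons and error $O(\nu^{-1/2})$ on $\mathcal K$, such that both families $\Phi_\nu(x,d)$ and $\Phi_\nu(x,Gx+d)$ are dominated.

**Lemma 9.** Let Assumptions 1 and 2 hold. Let $\mathcal X_0\subset\mathcal X$ be compact, let $\mathcal R_0\subset\mathcal R$ be compact and convex with $0\in\mathcal R_0$, and let $c_{\rm p}>0$. There are $s\in(0,1)$ and a stage $(\Phi,G_{\rm s},\mathcal K)$ with the following property.

Let $\xi$ and $\xi'$ be admissible trajectories driven by $r$ and $sr$, with $|\xi(0)-\xi'(0)|\le c_{\rm p}(1-s)$. Let $\omega$ be the signal of $\xi$. From an initial state that depends only on $\xi(0)$ and $\xi'(0)$, the recursion $x^+=\Phi(x,\omega)$ satisfies, at all times,

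$$(x,\omega)\in\mathcal K,\qquad G_{\rm s}x=g(\xi)-g(\xi')/s. \tag{11}$$

□

**Proof.** Write $s=1-\epsilon$, $\delta=(\xi-\xi')/\epsilon$ and $\zeta=(\xi,\delta)$. The parameter $\epsilon$ is fixed only at the end. The proof has four steps:

1. Find a contracting recursion for $\xi$, driven by $\omega$.
2. Extend it to $\zeta$, smoothly in $\epsilon$.
3. Make its cost small and account for the initial condition.
4. Realise it as a stage.

Let $\mathcal X_1\subset\mathcal X$ be a compact set containing all admissible states. Let $\mathcal X_2\subset\mathcal X$ and $\mathcal R_2\subset\mathcal R$ be compact neighbourhoods of $\mathcal X_1$ and $\mathcal R_0$, with constants $c,\rho$ in (2). By (2a),

$$|\delta(k)|\le b:=c\big(c_{\rm p}+\max_{\mathcal R_0}|r|\big).$$

Fix $T$ with $c\rho^T\le1/36$. Let $\mathbf u,\mathbf r,\boldsymbol\omega$ denote windows of length $T$, and let $F_T(\xi,\mathbf r)$ be the state after $T$ steps. The map $(\xi,\mathbf u)\mapsto(\xi,\mathbf r)$ is a global diffeomorphism, since either window is computed recursively from the other.

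*Step 1.* Consider the pairs $(\xi,\boldsymbol\omega)$ generated by $(\xi,\mathbf r)$ in the interior of $\mathcal X_2\times\mathcal R_2^T$. They form a smooth graph $\mathcal M$ over an open set of pairs $(\xi,\mathbf u)$. By (2b), the final state is 1-Lipschitz on $\mathcal M$ for the Euclidean norm

$$\big(2c^2\rho^{2T}|\Delta\xi|^2+2c^2|\Delta\boldsymbol\omega|^2\big)^{1/2}.$$

Lemma 7 gives a smooth map $\Theta^\xi(\xi,\boldsymbol\omega)$ that equals the final state whenever $(\xi,\mathbf r)\in\mathcal X_1\times\mathcal R_0^T$. Its derivatives of positive order are bounded, and $\|\partial_\xi\Theta^\xi\|\le6\sqrt2\,c\rho^T\le1/4$.

*Step 2.* The quotient

$$Y(\xi,\delta,\mathbf r,\epsilon)=\epsilon^{-1}\big[F_T(\xi,\mathbf r)-F_T(\xi-\epsilon\delta,(1-\epsilon)\mathbf r)\big]$$

extends smoothly to $\epsilon=0$ and advances $\delta$ by $T$ steps. Its $\delta$-derivative is $\partial_\xi F_T(\xi-\epsilon\delta,(1-\epsilon)\mathbf r)$. By (2a), this has norm at most $c\rho^T$ when the argument is interior to $\mathcal X_2\times\mathcal R_2^T$.

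Let $\operatorname{sat}$ be a smooth, compactly supported, 1-Lipschitz map equal to the identity on $|\delta|\le b$. For small $\epsilon_0>0$, choose a cutoff $\chi$ equal to one on $\mathcal X_1\times\mathcal R_0^T\times[0,\epsilon_0]$. Take its support so small that $(\xi-\epsilon\operatorname{sat}\delta,(1-\epsilon)\mathbf r)$ is interior to $\mathcal X_2\times\mathcal R_2^T$ there, for every $\delta$. Set

$$\Theta^\delta=\chi(\xi,\mathbf r,\epsilon)\,Y(\xi,\operatorname{sat}\delta,\mathbf r,\epsilon),\qquad \mathbf r=\mathbf r(\xi,\mathbf u).$$

This map is compactly supported in $(\xi,\delta,\mathbf u,\epsilon)$, and $\|\partial_\delta\Theta^\delta\|\le1/4$.

For small $a>0$, the triangular map $\Theta=(\Theta^\xi,\Theta^\delta)$ satisfies the hypotheses of Lemma 8 in the norm $|\xi|+a|\delta|$. For $0<\epsilon\le\epsilon_0$, it advances $\zeta$ by $T$ steps, with parameter $(\boldsymbol\omega,\epsilon)$.

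*Step 3.* Apply Lemma 8 with a cube containing all values of $\zeta$, and put $T'=lT$. Set $\zeta(j)=0$ and $\omega(j)=0$ for $j<0$. Let $\mathbf w(k)$ consist of $\omega(k-T'),\dots,\omega(k-1)$ and $l$ copies of $\epsilon$. Choose a compact $W$ containing all these vectors. For $k\ge T'$,

$$\zeta(k)=\Theta_l(0,\mathbf w(k))+\Xi\big(\zeta(k-T'),\phi(\mathbf w(k))\big).$$

To cover $k<T'$, let $x^{\rm m}(k)$ hold one entry for each $j=k-T',\dots,k-1$. This entry is $(\omega(j),0,0)$ if $j\ge0$, and $(0,1,\zeta(0))$ if $j<0$.

Taking a one-step quotient as in Step 2 shows that $\zeta^+=Z(\zeta,\omega,\epsilon)$ for a smooth $Z$. Hence, for each $k<T'$, the vector $\zeta(k)-\Xi(0,\phi(\mathbf w(k)))$ is a smooth function of $(x^{\rm m}(k),\epsilon)$.

The middle components of the entries of $x^{\rm m}(k)$ sum to $\max(T'-k,0)$. Cutoffs in this sum therefore join the finitely many cases into one smooth map $\phi_0$ such that

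$$\zeta(k)=\phi_0(x^{\rm m}(k),\epsilon)+\Xi\big(\zeta(k-T'),\phi(\mathbf w(k))\big)\qquad\text{for all }k\ge0. \tag{12}$$

*Step 4.* The map $o(\zeta,\epsilon)=\epsilon^{-1}[(1-\epsilon)g(\xi)-g(\xi-\epsilon\delta)]$ is smooth. Take as state $x^{\rm m}(k)$ together with

$$x^{\rm f}(k)=\phi(\mathbf w(k)),\qquad x^{\rm d}(k)=(\zeta(k-T'),\dots,\zeta(k-1)),\qquad x^{\rm o}(k)=o(\zeta(k),\epsilon).$$

Define $\Phi$ by the following updates:

- $x^{\rm m}$ shifts and appends $(\omega,0,0)$;
- $x^{\rm f}$ becomes $\phi$ of the new window, a smooth function of $(x^{\rm m},\omega,\epsilon)$;
- $x^{\rm d}$ shifts and appends $\tilde\zeta:=\phi_0(x^{\rm m},\epsilon)+\Xi(x^{\rm d}_1,x^{\rm f})$, where $x^{\rm d}_1$ is its oldest entry;
- $x^{\rm o}$ becomes $o(Z(\tilde\zeta,\omega,\epsilon),\epsilon)$.

By (12), these updates are exact, and the initial state depends only on $\zeta(0)$ and $\epsilon$. The pair $(x,\omega)$ stays in a compact set $\mathcal K$ independent of $\epsilon\le\epsilon_0$. With $G_{\rm s}x=(\epsilon/s)x^{\rm o}$, we obtain (11).

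Approximate $\Xi$ by networks of cost at most $1/2$. Approximate $\phi_0$ and the updates of $x^{\rm f}$ and $x^{\rm o}$ by Lemma 5, jointly in $\epsilon$ and their other arguments. Then absorb $\epsilon$ into the biases.

Take as blocks $x^{\rm f}$, $x^{\rm o}$ and the individual entries of $x^{\rm m}$ and $x^{\rm d}$, with Euclidean norms. The gain matrices have a bound $\bar\Gamma$ independent of $\nu$ and $\epsilon$. The graph of $\bar\Gamma_\square$ has only one cycle. It runs through the $T'$ entries of $x^{\rm d}$, and the product of its weights is at most $1/2$. Hence $\bar\Gamma_\square$ is Schur.

Substituting $\omega=G_{\rm s}x+d$ adds at most $(\epsilon/s)\bar\Gamma_{\cdot0}$ to the column of $x^{\rm o}$. For small $\epsilon$, the square part remains Schur. Fixing such an $\epsilon$ completes the proof. □

### A.3 Proofs of the theorems

**Proof of Theorem 1.** We first construct a stage for small signals, and then connect it to copies of the rescaling stage.

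Enlarge $\mathcal R_0$ to a compact convex subset of $\mathcal R$ containing $0$. Enlarge $\mathcal X_0$ to a connected finite union of closed balls in $\mathcal X$ containing $0$. There is then a constant $c_{\rm p}$ such that every $\xi(0)\in\mathcal X_0$ is the endpoint of a $c_{\rm p}$-Lipschitz path $\gamma:[0,1]\to\mathcal X_0$ with $\gamma(0)=0$. Fix one path for each initial state. Take $s$ and $(\Phi,G_{\rm s},\mathcal K)$ from Lemma 9.

Given an admissible trajectory with reference $r$, let $\xi_j$ be the trajectory from $\gamma(s^j)$ driven by $s^jr$. Then $\xi_0=\xi$, and every consecutive pair satisfies the hypotheses of Lemma 9. Put

$$\omega_j=s^{-j}g(\xi_j)+(r,0).$$

The signal of $\xi_j$ is $s^j\omega_j$. Comparison with the zero trajectory in (2a) bounds $s^{-j}\xi_j$, and hence $\omega_j$, uniformly over $j$, time and admissible trajectories.

*Step 1: the last stage.* Let $A_0,B_0,C_0,K_0$ be the Jacobians of $f,h,\kappa$ at the origin. Differentiating (2) at the zero trajectory gives the same inequalities for the linearisation. Thus $A_0+B_0K_0$ is Schur and $(A_0,C_0)$ is detectable. Choose $L_0$ such that $A_0-L_0C_0$ is Schur.

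For $t>0$, write $f_t(z,u)=f(tz,tu)/t$, and define $h_t$ and $g_t$ likewise. Define $\Phi_*$ and $G_*$, with state $(z,o)$, by

$$z^+=f_t(z,u)+L_0(y-h_t(z)),\qquad o^+=g_t(z^+)-Dg(0)z^+,\qquad G_*(z,o)=Dg(0)z+o.$$

For $t=s^q$ and input $\omega_q$, one solution is $z=\xi_q/t$, $o=g_t(z)-Dg(0)z$. Its output is $g(\xi_q)/t$. This solution and its input stay in a compact set independent of $q$.

As $t\to0$, the map $\Phi_*$ converges with all derivatives, on compact sets, to a linear map. The state matrices of this limit, before and after the substitution $\omega=G_*(z,o)+d$, are

$$\begin{bmatrix}A_0-L_0C_0&0\\0&0\end{bmatrix},\qquad \begin{bmatrix}A_0+B_0K_0&[B_0\ \ L_0]\\0&0\end{bmatrix}.$$

Each is Schur, and so has norm less than one in a suitable inner-product norm. By Lemma 5, the cost of the remainder tends to zero. Treating $(z,o)$ as one block, we obtain a stage for all large $q$. Fix such a $q$.

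*Step 2: the cascade.* Put $G_j=s^{-j}G_{\rm s}$ for $j<q$, $G_q=G_*$ and $G=[G_0\ \cdots\ G_q]$. For $x=(x_0,\dots,x_q)$, define $\Psi_\infty$ by

$$d_j=\omega-\sum_{i<j}G_ix_i,\qquad x_j^+=\Phi(x_j,s^jd_j)\quad(j<q),\qquad x_q^+=\Phi_*(x_q,d_q). \tag{13}$$

Initialise the stages as in Lemma 9 and Step 1. These initial states depend only on $\xi(0)$, and they define $E$.

We have $d_0=\omega_0$. If $d_j=\omega_j$ at all times and $j<q$, then (11) gives

$$G_jx_j=s^{-j}g(\xi_j)-s^{-j-1}g(\xi_{j+1}),$$

and hence $d_{j+1}=\omega_{j+1}$. By induction, $d_q=\omega_q$ and $G_qx_q=s^{-q}g(\xi_q)$. The sum telescopes to $Gx=g(\xi)$, and every stage remains in its compact set.

Replace each stage in (13) by its network approximation, sharing the $\nu$ neurons equally. Every $d_j$ is linear in $(x,\omega)$, so the result $\Psi_\nu$ has the form (4), with a single hidden layer. It satisfies (8).

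*Step 3: the certificate.* In $\Psi_\nu(x,d)$, stage $j$ depends only on $x_0,\dots,x_j$ and $d$. The gain matrices therefore have a block lower triangular bound, whose diagonal blocks are those of the stages. This family is dominated.

In $\Psi_\nu(x,Gx+d)$, the terms with $i<j$ cancel exactly, leaving

$$d_j=G_jx_j+d+\sum_{i>j}G_ix_i.$$

The bound is now block upper triangular. Since $s^jG_j=G_{\rm s}$ for $j<q$, its diagonal blocks are those of the stages under their own feedback. This family is also dominated.

Apply Lemma 6 to both families and take the larger values of $\lambda$ and $\mu$. □

**Proof of Theorem 2.** By (7a), the maps $\Psi_i$ are uniformly Lipschitz. One step of one element of $\mathfrak B$ shows that they are bounded on a bounded sequence of points. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $\Psi$ that satisfies (7).

For each $\omega\in\mathfrak B$, a further subsequence of the bounded state sequences converges at every time. Its limit satisfies $x^+=\Psi(x,\omega)$ and $y=Cx$. Set $f_\infty(x,u)=\Psi(x,(u,Cx))$. Iterating (7a) gives (2b), and iterating (7b) with $d=(r,0)$ gives (2a).

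Now let $\bar\omega=(\bar u,\bar y)\in\mathfrak B$ be constant. By (7a), the state converges to the unique fixed point $\bar x$ of $\Psi(\cdot,\bar\omega)$. This point depends continuously on $\bar\omega$, and $C\bar x=\bar y$.

Put $\bar r=\bar u-K\bar x$. Then $\bar x$ is a fixed point of $x\mapsto\Psi(x,Gx+(\bar r,0))$, and by (7b) it is the only one. Thus $\bar r$ determines $\bar x$ and $\bar\omega=G\bar x+(\bar r,0)$. The continuous map $\bar\omega\mapsto\bar r$ is therefore injective. □

**Proof of Corollary 3.** Let $x$ be the sequence of Theorem 1, driven by the noise-free signal $\omega$, and put $e=x-\hat x$. Suppose that $r(j)\in\mathcal R_0$ for all $j<k$. This segment extends to an admissible trajectory, so (8) and (7a) give

$$\|e(j+1)\|_{P_o}\le\lambda\|e(j)\|_{P_o}+\mu\big(|\eta(j)|+c_0\nu^{-1/2}\big),\qquad j<k.$$

Moreover, $Kx(k)=\kappa(\xi(k))$, so $r(k)=\bar r(k)-Ke(k)$. For sufficiently large $c_1$, we get $|r(k)-\bar r(k)|\le c_1\delta_0\le\varrho$. Admissibility follows by induction.

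The uniform estimate now follows from (2a), after enlarging $c_1$. For (9), apply (2a) from arbitrarily late initial times, using a compact set that contains all admissible states. □

**Proof of Theorem 4.** We construct the extension, verify (2a), and then verify (2b). Rescale $\theta$ so that $\mathcal S$ lies in the unit ball.

*Step 1: the extension.* Choose $K_\theta$ smoothly so that $A_\theta+B_\theta K_\theta$ is Schur. The linear-quadratic gain with identity weights has this property. Put $J=D\bar u-K_\theta D\bar\xi$. Differentiating the equilibrium equation gives

$$(I-A_\theta-B_\theta K_\theta)D\bar\xi=B_\theta J.$$

A vector in the kernel of $J$ is therefore annihilated by $D\bar\xi$ and $D\bar u$, so $J$ is invertible. After reflecting one coordinate of $\theta$ if necessary, $\det J>0$.

Join $I$ to $J(0)$ through invertible matrices, and then join $J(0)$ to $J(\theta)$ along $J(t\theta)$. A fine subdivision gives smooth invertible matrices $J_0=I,J_1,\dots,J_l=J$ such that

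$$U_i:=J_{i-1}^{-1}J_i-I\quad\text{satisfies}\quad\|U_i\|\le\tfrac12\quad\text{for }|\theta|\le4.$$

Append states $\theta,\psi_1,\dots,\psi_l\in\mathbb R^m$, with

$$d_0=u-\bar u(\theta)-K_\theta(\xi-\bar\xi(\theta)),\qquad d_i=d_{i-1}-\psi_i,$$

$$\theta^+=\theta+J(\theta)^{-1}d_0,\qquad \psi_i^+=U_i(\theta)d_i.$$

The extended state $X=(\xi,\theta,\psi)$ has the equilibria $(\bar\xi(\theta),\theta,0)$, with input $\bar u(\theta)$.

Let $W_i=J^{-1}J_{i-1}$, so that $W_1=J^{-1}$, $W_{l+1}=I$ and $W_i(I+U_i)=W_{i+1}$. The variables

$$\vartheta=\theta+\sum_{i=1}^lW_i(\theta)\psi_i,\qquad z=(\xi-\bar\xi(\theta),\psi)$$

are smooth coordinates near the equilibria with $|\theta|\le4$. Use $d=d_l$ as the input. Since

$$W_1d_0+\sum_iW_i(U_id_i-\psi_i)=W_1d_0+\sum_i(W_{i+1}d_i-W_id_{i-1})=d,$$

the dynamics take the form

$$\vartheta^+=\vartheta+d+R_1,\qquad z^+=\Lambda(\vartheta)z+\Lambda_d(\vartheta)d+R_2. \tag{14}$$

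Here $R_1$ and $R_2$ are smooth and vanish to second order at $(z,d)=0$.

The matrix $\Lambda$ is block upper triangular, with diagonal blocks $A_\vartheta+B_\vartheta K_\vartheta,0,\dots,0$, and so is Schur. Replace $z$ by $P(\vartheta)^{1/2}z$, where $P-\Lambda^\top P\Lambda=I$. This preserves the form (14) and gives $\|\Lambda\|\le a<1$ for $|\vartheta|\le3$.

*Step 2: invariance and (2a).* For small $\epsilon>0$, take

$$\kappa(X)=\bar u(\theta)+K_\theta(\xi-\bar\xi(\theta))+\sum_i\psi_i-\epsilon\vartheta,$$

so that $d=r-\epsilon\vartheta$. Fix $b$ with $ab+5\max_{|\vartheta|\le3}\|\Lambda_d\|<b$, and set

$$\mathcal X=\{|\vartheta|<3,\ |z|<b\epsilon\},\qquad \mathcal R=\{|r|<2\epsilon\}.$$

On the closures of these sets, $|d|\le5\epsilon$. For small $\epsilon$, (14) gives $|\vartheta^+|\le3-\epsilon+O(\epsilon^2)<3$ and $|z^+|<b\epsilon$. Hence trajectories from compact subsets stay in a compact subset of $\mathcal X$. Their pairs $(\xi,u)$ are within $O(\epsilon)$ of the equilibria with $|\theta|\le3$, and so lie in $\mathcal O$.

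The closed-loop Jacobian in $(\vartheta,z)$ is

$$\begin{bmatrix}(1-\epsilon)I+O(\epsilon^2)&O(\epsilon)\\O(\epsilon)&\Lambda+O(\epsilon)\end{bmatrix}.$$

For small $\epsilon$, its norm is at most $1-\epsilon/2$ with respect to $|\Delta\vartheta|+\sqrt\epsilon\,|\Delta z|$. The set $\mathcal X$ is convex in these coordinates, and the derivative in $r$ is bounded. This proves (2a).

*Step 3: (2b).* At fixed $u$, the extended linearisation at an equilibrium is block lower triangular, with diagonal blocks $A_\theta,0,-U_1,\dots,-U_l$. It is therefore detectable for $|\theta|\le4$. Choose smooth output-injection gains and smooth matrices $P_\theta\succ0$ such that the resulting error matrices have $P_\theta$-norm at most $a_1<1$ for $|\theta|\le3$.

For two trajectories, put $V=\|\Delta X\|_{P_\vartheta}$, where $\vartheta$ belongs to the first. Its state and input are within $O(\epsilon)$ of the equilibrium with parameter $\vartheta$, and $\vartheta^+-\vartheta=O(\epsilon)$. Adding and subtracting the output injection gives

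$$V^+\le\big(a_1+O(\epsilon+|\Delta X|)\big)V+O(|\Delta\omega|).$$

Hence there are $\delta_1>0$, $a_2<1$ and $c_2$, independent of small $\epsilon$, such that

$$V^+\le a_2V+c_2|\Delta\omega| \tag{15}$$

whenever $|\Delta X|\le\delta_1$.

If $|\Delta X|>\delta_1$ and $\epsilon$ is small, then $|\Delta\vartheta|$ is bounded below. By distinguishability and compactness, so is $|\Delta\omega|$. Since $V^+$ is bounded, (15) also holds in this case after enlarging $c_2$. Iterating (15) proves (2b).

Finally, the equilibrium with parameter $\theta\in\mathcal S$ corresponds to $r_\theta=\epsilon\theta$. Take

$$\mathcal X_0=\{|\vartheta|\le1,\ z=0\},\qquad \mathcal R_0=\{|r|\le3\epsilon/2\},\qquad \varrho=\epsilon/2.$$

The last assertions follow from Theorem 1 and Corollary 3 applied to the extended plant. Indeed, by (2a), the ideal trajectory converges to the equilibrium selected by an eventually constant reference. □
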